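# A STAIRCASE LAW FOR THE MAXIMAL ENTROPY OF HETEROGENEOUS LEARNING IN TWO-STRATEGY CONGESTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Multiplicative Weights learning in a two-strategy congestion game with unequal linear costs is known to be chaotic, whether the population has one type of agent or many. We ask how much chaos heterogeneity can add, and we measure it by the topological entropy of the total flow. With one type the entropy never exceeds $\log 2$. For any fixed asymmetry of costs, its supremum over populations with at most $m$ types and learning rates at most $A$ is
$$\max_{r=1,2,\dots}\ \frac{\log\min(m^r,A)}{r+1}+O(\log\log A).$$
On a logarithmic scale, the largest entropy therefore depends on the learning rate as a staircase, with plateaus at $\frac12,\frac23,\frac34,\dots$ times $\log m$. We also obtain finer results at the two extremes. With unrestricted types and mean learning rate $\bar a\ge1$, the largest entropy is $\frac12\log\bar a+O(1)$. With $m$ types sharing one unrestricted learning rate, it is $\log(2m/\log m)+o(1)$.

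## 1. Introduction

Multiplicative Weights Update (MWU) with a large step can be chaotic in the simplest congestion games [11]. For a continuum of identical agents and two routes with unequal linear costs, Li-Yorke chaos appears once the learning rate or the demand is large [7]. Chaos and positive topological entropy extend to a wider class of regularized learning rules [2]. More recent work on identical agents describes attracting cycles through a comparison with circle rotations [4] and studies natural invariant measures [5].

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [3] allowed agents to differ both in their initial beliefs and in their learning rates. They reduced the evolution of any such population to a map of the real line. They then proved that, for unequal costs and fast learning, this map has cycles of all periods. Their conclusion is the same for one type as for a thousand, so it does not tell us whether a diverse population can be *more* chaotic than a uniform one, or by how much.

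Topological entropy makes the question quantitative. To our knowledge, the only available estimates come from general facts about interval maps [1, 10, 12]. A cycle of period three gives the lower bound $\log\frac{1+\sqrt5}{2}$. The Lipschitz constant gives an upper bound of about $\log A$ when learning rates are at most $A$. Counting monotone pieces gives the upper bound $\log(2m+1)$ for $m$ types with a common rate.

We determine the largest entropy as a function of both $m$ and $A$, up to an error of order $\log\log A$. Whenever $A$ is a power of $m$, neither general upper bound has the correct leading term. The answer has plateaus. For instance, raising the permitted learning rate from $m$ to $m^{3/2}$ adds nothing to the leading term, while raising it further does. We also show that, at a common learning rate, a unimodal distribution of initial log-odds keeps the entropy at or below $\log2$, however widely it is spread.

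These results rest on a simple constraint: the reduced map can fall steeply, but it rises with slope less than one. Repeated folding is therefore paid for by contraction. Our constructions approximate the map by a piecewise translation, as is done for one type in [4]. The upper bounds involving $m$ compare ordinary length with the Milnor-Thurston measure [9]. One step separates nearly flat pieces from pieces with few oscillations, an idea in the spirit of Yomdin [13].

## 2. Model

We use the model of [3]. Types form a probability space $(\Omega,\mu)$. Type $\omega$ has a learning rate $a(\omega)>0$ and initially uses the first strategy with probability $\xi(\omega)\in(0,1)$, both functions being measurable. We call these data a *population*. It has $m$ types if $\Omega$ has $m$ points. Costs are proportional to loads, and $b\in(0,1)$ is the share of flow on the first strategy at which the two costs agree. One round of MWU replaces the state $\zeta\colon\Omega\to(0,1)$ by
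$$F(\zeta)(\omega)=\frac{\zeta(\omega)}{\zeta(\omega)+(1-\zeta(\omega))\exp\big(a(\omega)(\int\zeta\,d\mu-b)\big)}.$$

Put
$$\sigma(t)=\frac1{1+e^t},\qquad p(\omega)=\frac1{a(\omega)}\log\frac{\xi(\omega)}{1-\xi(\omega)},\qquad \xi_s(\omega)=\sigma\big(a(\omega)(s-p(\omega))\big).$$
We call $p(\omega)$ the *threshold* of the type. Any real thresholds can be obtained by a choice of $\xi$. As observed in [3], we have $\xi_0=\xi$ and $F(\xi_s)=\xi_{G(s)}$, where
$$G(s)=s+\Phi(s)-b,\qquad \Phi(s)=\int\xi_s\,d\mu. \tag{1}$$
The total flow $\Phi$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,1)$. Thus $G$ is conjugate to the map that sends today's flow to tomorrow's.

Let $s^*=\Phi^{-1}(b)$ and $K=[s^*-b,\ s^*+1-b]$. We have $s-b<G(s)<s$ for $s>s^*$, and $s<G(s)<s+1-b$ for $s<s^*$. Hence every compact interval containing $K$ is invariant, and some iterate maps it into $K$. The restrictions of $G$ to all these intervals have the same entropy.

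**Definition 1** (Entropy of a population). *Let $R(n,\varepsilon)$ be the largest number of orbit segments of $G|_K$ of length $n$ such that any two differ by more than $\varepsilon$ at some time. The entropy of the population is*
$$h=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log R(n,\varepsilon).$$

Roughly speaking, an observer of the total flow can distinguish $e^{hn}$ possible histories of $n$ days. All logarithms are natural.

## 3. Analysis

We first restrict only the learning rates, then only the number of types, and finally both. The proofs are in the Supplementary Information (SI) that follows the references. The symbol $C_b$ denotes constants depending only on $b$.

**Dependence on the learning rate.** Write $\bar a=\int a\,d\mu$.

**Theorem 3.1.** *Every population with $\bar a<\infty$ satisfies*
$$h\le\tfrac12\log\left(1+\frac{\bar a}4\right).$$
*For every $b\in(0,1)$ and $A\ge1$ there is a population with finitely many types and common learning rate $A$ for which $h\ge\frac12\log A-C_b$.*

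In particular, heterogeneity allows unbounded entropy in every game of this class. This includes the symmetric game $b=1/2$, which the chaos theorem of [3] excludes.

**Dependence on the number of types.** Let $\lambda_m$ be the unique solution in $(1,\infty)$ of
$$(\lambda-1)^m=(\lambda+1)^{m-1}. \tag{2}$$
Thus $\lambda_1=2$, $\lambda_2=3$ and $\lambda_3\approx3.875$.

**Theorem 3.2.** *A population with at most $m$ types and a common learning rate satisfies $e^h<\lambda_m+1$. If $m=1$, then $e^h\le2$.*

*Conversely, for every $\varepsilon>0$ there are $b\in(0,1)$ and a population with $m$ types and a common learning rate for which $e^h>\lambda_m-\varepsilon$. With $m+2$ types, this inequality can be achieved for any prescribed $b$.*

**Corollary 3.3.** *For every $b$, the supremum of $e^h$ over populations with at most $m$ types and a common learning rate is $(2+o(1))\,m/\log m$ as $m\to\infty$.*

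Two types can already be more chaotic than any homogeneous population. The proof of the upper bound uses the number of types only to count the intervals on which $G$ decreases, so it also applies to some continua of types.

**Corollary 3.4.** *If the learning rate is common and the initial log-odds $\log\frac{\xi}{1-\xi}$ have a unimodal distribution, then $h\le\log2$.*

This covers Gaussian log-odds of any variance, as well as uniform or Beta distributed initial beliefs. At a common learning rate, exceeding the homogeneous bound requires the initial log-odds to form more than one cluster.

**The staircase.** We now allow both kinds of heterogeneity. For a given $b$, let $H_b(m,A)$ be the supremum of $h$ over populations with at most $m$ types, arbitrary initial beliefs and arbitrary learning rates in $(0,A]$. Put
$$S(m,A)=\max_{r=1,2,\dots}\frac{\log\min(m^r,A)}{r+1}.$$

**Theorem 3.5.** *For all $b\in(0,1)$, $m\ge2$ and $A\ge16$,*
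$$|H_b(m,A)-S(m,A)|\le C_b\log\log A.$$
*The lower estimate is achieved by populations with common learning rate $A$.*

Substituting $A=m^\gamma$ gives the following limit.

**Corollary 3.6.** *For every $b\in(0,1)$ and $\gamma>0$,*
$$\lim_{m\to\infty}\frac{H_b(m,m^\gamma)}{\log m}=\max_{r=1,2,\dots}\frac{\min(r,\gamma)}{r+1}.$$
*For each integer $r\ge1$, the limit is constant and equal to $\frac r{r+1}$ on the interval $r\le\gamma\le r+\frac r{r+1}$.*

The first steps are as follows.

| $\gamma$ | $(0,1]$ | $[1,\frac32]$ | $[\frac32,2]$ | $[2,\frac83]$ | $[\frac83,3]$ | $[3,\frac{15}4]$ |
|---|---|---|---|---|---|---|
| limit | $\gamma/2$ | $1/2$ | $\gamma/3$ | $2/3$ | $\gamma/4$ | $3/4$ |

**Example 1.** The populations behind the lower bound can be described informally. A fast type produces a steep drop in the graph of $G$ near its threshold. A row of $k$ types can produce a sawtooth, which folds an interval $k$ times over an interval about $k$ times shorter. Arrange $r$ such rows so that each is mapped over the next, and let one large drop expand the last interval back over the first row. One circuit takes $r+1$ days and offers $k^r$ itineraries. The supply of types requires $k\lesssim m/r$, and the final expansion requires $k^r\lesssim A$. The plateaus arise because $r$ is an integer.

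## 4. Discussion

By [3], the time-average flow equals $b$ for every population, so it carries no information about heterogeneity. Entropy does. A value above $\log2$ rules out a homogeneous population at every learning rate. A value $h$ requires a mean learning rate of at least $4(e^{2h}-1)$. At a common rate it also requires at least $(\frac12+o(1))he^h$ types as $h\to\infty$.

Our lower bounds concern specially arranged populations. Moreover, topological entropy counts all orbits, and it may be carried by a set of Lebesgue measure zero, as happens in the regime studied in [4]. We make no lower estimate for the entropy of typical orbits.

Two further questions remain open. For $m\ge2$, Theorem 3.2 locates the supremum of $e^h$, taken also over $b$, only within $[\lambda_m,\lambda_m+1]$. We conjecture that it equals $\lambda_m$. We also do not know whether the upper bound of that theorem survives when the $m$ learning rates are distinct and unrestricted.

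---

# SUPPLEMENTARY INFORMATION

## S1. Tools

A *lap* of a map is a maximal interval of monotonicity. We write $|J|$ for the length of an interval $J$.

Let $f$ be a continuous map of a compact interval into itself. Its entropy $h(f)$ is unchanged by restriction to the intersection of the images of all iterates. We use three further classical results, all of which can be found in [1].

**(T1)** (Misiurewicz.) If $h(f)>0$, then $h(f)$ is the supremum of the numbers $\frac1n\log k$ for which some nondegenerate interval $J$ contains $k$ closed intervals with disjoint interiors, each having an $f^n$-image that contains $J$.

**(T2)** ([6].) Consider a directed graph whose vertices are finitely many disjoint compact intervals, such that $f(J)\supset J'$ for each arrow $J\to J'$. Then $e^{h(f)}$ is at least the spectral radius of the graph.

**(T3)** ([9].) Suppose that $f$ is piecewise strictly monotone and $\lambda=e^{h(f)}>1$. Then there is a nonatomic probability measure $\eta$ such that $\eta(f(J))=\lambda\eta(J)$ whenever $f$ is monotone on the interval $J$. Its distribution function is the semiconjugacy to a map of constant slope.

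In S3 and S4 the map $G$ is real analytic and nonconstant, and we may assume $\lambda=e^h>1$. We then use the following notation. Let
$$X=[v,w]=\bigcap_{n\ge0}G^n(K).$$
Then $G(X)=X$ and $|X|\le1$. Let $\eta$ be the measure given by (T3) for $G|_X$, and put
$$\psi(x)=\sup\{\eta(J):J\subset X\text{ an interval},\ |J|\le x\},\qquad g(s)=\eta([v,G(s)]).$$
Let $V(J)$ be the positive variation of $g$ on $J$, that is, the sum of $\eta(G(U))$ over the increasing laps $U$ of $G|_J$. It is additive under subdivision of $J$.

By (T3), the total variation of $g$ on a closed interval $J\subset X$ is $\lambda\eta(J)$. Therefore
$$\lambda\eta(J)=2V(J)+g(\min J)-g(\max J)\le1+2V(J). \tag{3}$$
Since $G(s)-s$ is strictly decreasing, every nondegenerate interval $U\subset X$ on which $G$ increases satisfies
$$|G(U)|<|U|,\qquad\text{and hence}\qquad \eta(G(U))\le\psi(|U|). \tag{4}$$

## S2. The upper bound in Theorem 3.1

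By dominated convergence, $G$ is of class $C^1$ and $G'=1-\varphi$, where
$$\varphi(s)=\int a(\omega)\,\big|\sigma'\big(a(\omega)(s-p(\omega))\big)\big|\,d\mu(\omega). \tag{5}$$
As a function of $s$, the integrand rises from $0$ to $a(\omega)/4$ and falls back to $0$. Hence $G'(\pm\infty)=1$, and the total variation of $G'$ is at most $\bar a/2$.

Let $x_1<\dots<x_k$ be solutions of $G(x)=y$. By Rolle's theorem, $G'$ takes on the extended line, in this order, the values
$$1,\ G'(x_1),\ 0,\ G'(x_2),\ 0,\ \dots,\ 0,\ G'(x_k),\ 1.$$
Its variation is therefore at least $2\sum_i|G'(x_i)|-2$. So for every $y$,
$$\sum_{G(x)=y}|G'(x)|\le C:=1+\bar a/4.$$
The change of variables formula with multiplicities now gives
$$\int_K|(G^n)'|^2\,dx=\int_K|(G^{n-1})'(y)|^2\sum_{x\in K,\ G(x)=y}|G'(x)|\,dy\le C\int_K|(G^{n-1})'|^2\,dy.$$
Since $|K|=1$, induction and the Cauchy-Schwarz inequality show that the variation of $G^n$ on $K$ is at most $C^{n/2}$.

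If $n,k,J$ are as in (T1), the variation of $G^{nj}$ on $K$ is at least $k^j|J|$ for every $j$. Thus $k\le C^{n/2}$, and $h\le\frac12\log C$. ∎

## S3. The upper bounds in Theorem 3.2 and Corollary 3.4

**Lemma S1.** *Suppose that the map $G$ in (1) is real analytic and has at most $m$ decreasing laps. If $\lambda=e^h>2$, then*
$$\lambda-1\le\left(\frac{\lambda}{\lambda-2}\right)^{m-1}. \tag{6}$$

*Proof.* Let $U_1,\dots,U_n$ be the increasing laps of $G|_X$ that contain neither endpoint of $X$. Each lies between two decreasing laps, so $n\le m-1$. Number them so that $|U_1|\le\dots\le|U_n|$, and put
$$u_i=\eta(G(U_i)),\qquad E_k=1+2\sum_{i\le k}u_i.$$

Fix $k$ and let $x=|G(U_k)|$. Then $u_k\le\psi(x)$, and $x<|U_k|$ by (4). Take a closed interval $J\subset X$ with $|J|\le x$. Remove the first and the last lap of $G|_J$ whenever they are increasing. By (T3) and (4), each removed piece contributes at most $\psi(x)$ to $\lambda\eta(J)$.

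If anything remains, its closure is an interval $J'$ that begins and ends with a decreasing lap. Its increasing laps are whole laps $U_i$ of length at most $x$, so they have $i<k$. By (3), $\lambda\eta(J')\le E_{k-1}$. Taking the supremum over $J$ gives
$$\lambda\psi(x)\le E_{k-1}+2\psi(x).$$
Consequently $u_k\le E_{k-1}/(\lambda-2)$, that is, $E_k\le E_{k-1}\lambda/(\lambda-2)$. Since $E_0=1$, we obtain
$$E_n\le\left(\frac\lambda{\lambda-2}\right)^{m-1}.$$

It remains to show that $\lambda\le1+E_n$. Choose $s_1,s_2\in X$ with $G(s_1)=w$ and $G(s_2)=v$. Since $G(s_1)\ge s_1$ and $G(s_2)\le s_2$, we have $s_1\le s^*\le s_2$. As $G(s)-s$ decreases,
$$G(v)\ge v+w-s_1\ge v+w-s_2\ge G(w).$$
Thus $g(v)\ge g(w)$. An increasing lap containing $v$ contributes at most $1-g(v)$ to $V(X)$, and one containing $w$ contributes at most $g(w)$. The equality in (3) now yields
$$\lambda\le2\Big(1-g(v)+g(w)+\sum_iu_i\Big)+g(v)-g(w)\le1+E_n.\qquad∎$$

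*Proof of the upper bound in Theorem 3.2.* Let the common rate be $a$, and let the types have masses $c_i$ and thresholds $p_i$. With $Z=e^{as}$ and $q_i=e^{-ap_i}$,
$$G'(s)=1-\sum_i\frac{ac_iq_iZ}{(1+q_iZ)^2}.$$
After clearing denominators, the numerator is a nonzero polynomial in $Z$ of degree at most $2m$. Since $G'(\pm\infty)=1$, there are at most $m$ decreasing laps.

If $\lambda\le2$, there is nothing to prove. If $\lambda>2$, then (6) excludes $m=1$. For general $m$, writing $\nu=\lambda-1$, it gives
$$(\nu-1)^m<\nu(\nu-1)^{m-1}\le(\nu+1)^{m-1}.$$
The function $(\nu-1)^m/(\nu+1)^{m-1}$ increases from $0$ to $\infty$ on $(1,\infty)$. Hence $\nu<\lambda_m$. ∎

*Proof of Corollary 3.4.* With a common rate $a$, the integrands defining $\Phi$ are holomorphic and bounded by $1$ in the strip $|\operatorname{Im}s|<\pi/(2a)$. So $G$ is real analytic.

By (5), $\varphi$ is the convolution of the distribution of thresholds with a logistic density, which is log-concave. Ibragimov's theorem [8] states that the convolution of a log-concave density with a unimodal distribution is unimodal. Thus $\{\varphi>1\}$ is an interval or is empty, and $G$ has at most one decreasing lap. Lemma S1 with $m=1$ gives $\lambda\le2$. ∎

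## S4. The upper bound in Theorem 3.5

If $m\ge A$, then $S(m,A)=\frac12\log A$ and the bound of S2 suffices. So let $2\le m<A$. Consider a population with at most $m$ types, with masses $c_i$, thresholds $p_i$ and rates $a_i\le A$. Put
$$B=6A,\qquad\Lambda=\log B,\qquad\theta=2\Lambda/\lambda.$$
Since $S(m,A)\ge\frac12\log m$, we may assume that
$$\lambda\ge30\sqrt m\,\Lambda^2, \tag{7}$$
for otherwise the required bound already holds. In particular, $\theta\le\frac12$ and $4\Lambda\theta\le1$.

With distinct rates, the polynomial count of laps in S3 is unavailable. We count laps only where $G$ is not almost constant, and show that the rest contributes little.

Put $\rho(s)=\min_i\max(1/A,|s-p_i|)$. Call a nondegenerate closed interval $W\subset X$ *tame* if $|W|\le\rho(s)/6$ for all $s\in W$. This holds whenever $|W|\le1/B$. Since $0<\max_W|G'|\le B$, there is a unique integer $j\ge0$, the *order* of $W$, such that
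$$B^{-j}<\max_W|G'|\le B^{1-j}.$$

**Lemma S2.** *On a tame interval of order $j$, the map $G$ has at most $(j+1)\Lambda$ laps. The interval $X$ can be divided into at most $20m\Lambda$ tame intervals.*

*Proof.* For real $x,y$ we have
$$|\sigma'(x+\mathrm iy)|=\frac1{2(\cosh x+\cos y)}.$$
This is at most $\frac12$ if $|y|\le\frac12$. It is also at most $\frac12$ if $|y|\le|x|$, because $\cosh y+\cos y\ge2$.

Let $s$ be real and let $z$ be complex with $|z-s|\le\rho(s)/2$. The point $a_i(z-p_i)$ satisfies the first condition if $|s-p_i|\le1/A$, and the second otherwise. Hence $G'$ is holomorphic on this disc, and there $|G'|\le1+A/2\le A$.

Let $W$ be tame, and choose $s\in W$ where $|G'|$ attains its maximum $M$ on $W$. By Jensen's formula, $G'$ has at most $\log(A/M)/\log3$ zeros within distance $\rho(s)/6$ of $s$. So the number of laps of $G|_W$ is at most
$$1+\log(A/M)\le\log(B/M)\le(j+1)\Lambda.$$

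For the second assertion, cut $X$ at those of the points
$$p_i+n/B\quad(|n|\le6),\qquad p_i\pm(7/6)^n/A\quad(n\ge1)$$
that lie in it. Each resulting piece $W$ satisfies $|W|\le\max(1/A,|s-p_i|)/6$ for every $i$ and every $s\in W$, so it is tame. Since $|X|\le1$, each type contributes at most $15+2\log(1+A)/\log(7/6)\le15+13\Lambda$ points. As $\Lambda>4$, there are at most $20m\Lambda$ pieces. ∎

**Lemma S3.** *Under (7), $\psi(B^{-k})\le\theta^k$ for every integer $k\ge0$.*

*Proof.* Write $\psi_k=\psi(B^{-k})$ and $Q=\sup_k\psi_k\theta^{-k}$. For large $k$, the map $G$ has at most two laps on any subinterval of $X$ of length at most $B^{-k}$. Then $\psi_k\le(2/\lambda)\psi_{k-1}\le\theta\psi_{k-1}$. Thus $Q$ is finite.

Now let $k\ge1$, and let $W$ have length at most $B^{-k}$ and order $j$. Each lap of $G|_W$ has an image of length at most $B^{-(k+j-1)}$. By (T3) and Lemma S2,
$$\eta(W)\le\frac{(j+1)\Lambda}{\lambda}\,Q\theta^{k+j-1}=\frac Q2\,\theta^k\,(j+1)\theta^j\le\frac Q2\,\theta^k.$$
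Since $\psi_0=1$, it follows that $Q\le\max(1,Q/2)$. Hence $Q\le1$. ∎

We now derive two estimates for $\psi$. Write $\tau=2/\lambda$.

*An estimate from the learning rate.* Let $|W|\le1/B$, and let $j$ be the order of $W$. Because $G'<1$, every increasing lap of $G|_W$ has an image of length at most $B^{-\max(1,j)}$. The two lemmas give
$$V(W)\le(j+1)\Lambda\,\theta^{\max(1,j)}\le2\Lambda\theta.$$
An interval of length $x$ can be divided into at most $1+Bx$ such pieces. By (3), $\lambda\psi(x)\le1+4\Lambda\theta(1+Bx)$, and therefore
$$\psi(x)\le\tau+2\Lambda^2B\tau^2x\qquad(x\ge0). \tag{8}$$

*An estimate from the number of types.* Take the division of $X$ from Lemma S2. A piece $W$ of order $j\ge3$ satisfies
$$V(W)\le(j+1)\Lambda\,\theta^{j-1}\le4\Lambda\theta^2.$$
By (7), all such pieces together contribute at most $320m\Lambda^4/\lambda^2\le\frac12$ to $V(X)$.

The other pieces have at most $3\Lambda$ laps each. Together they contain at most $N=60m\Lambda^2$ increasing laps $U$, with disjoint interiors. By (3) and (4), every closed interval $J\subset X$ satisfies
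$$\eta(J)\le\tau\Big(1+\sum_U\psi(|U\cap J|)\Big),\qquad\text{where}\quad\sum_U|U\cap J|\le|J|.$$
Consequently, for $\alpha,\beta\ge0$,
$$\psi(x)\le\alpha+\beta x\ \text{ for all }x\quad\Longrightarrow\quad\psi(x)\le\tau(1+N\alpha)+\tau\beta x\ \text{ for all }x. \tag{9}$$

*Conclusion.* Choose the integer $r\ge1$ with $m^r\le A<m^{r+1}$. Start from (8), apply (9) $r$ times, and put $x=1$. This gives
$$1\le\sum_{i=0}^r\tau^{i+1}N^i+2\Lambda^2B\,\tau^{r+2}.$$
Either the last term is at least $\frac12$, or $\tau^{i+1}N^i\ge2^{-i-2}$ for some $i\le r$. Hence
$$\lambda\le\max\Big(2(4\Lambda^2B)^{1/(r+2)},\ 8N^{r/(r+1)}\Big).$$
Taking logarithms, we get, with an absolute constant $C$,
$$h\le\max\Big(\frac{\log A}{r+2},\ \frac{\log m^r}{r+1}\Big)+C\log\log A.$$
The two entries of this maximum are the terms with indices $r+1$ and $r$ in the definition of $S(m,A)$. ∎

## S5. The lower bounds

**From step maps to populations.** A *step map* is a map of the form
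$$T(u)=u+t_++\sum_{j:\,p_j>u}c_j,$$
with finitely many steps of sizes $c_j>0$ at points $p_j$. Put $\Delta=\sum_jc_j$. We require that the translation at the far right, $t_+$, is negative, and that the translation at the far left, $t_-=t_++\Delta$, is positive. For $\kappa>0$ define
$$T_\kappa(u)=u+t_++\sum_jc_j\,\sigma(\kappa(u-p_j)).$$
Away from the steps,
$$|T_\kappa(u)-T(u)|\le\sum_jc_je^{-\kappa|u-p_j|}. \tag{10}$$

We say that a compact interval $J$ *crosses* a compact interval $J'$ under a map if the endpoints of $J$ are sent to different components of $\mathbb R\setminus J'$. For a continuous map, this implies that the image of $J$ contains $J'$. Finitely many crossings persist under small changes of the values at the endpoints.

**Lemma S4.** *Let $T$ have $n$ steps.*

*(i) The map $T_\kappa$ is linearly conjugate to the map (1) of a population with $n$ types and a common learning rate, for some $b$.*

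*(ii) Let $b\in(0,1)$ and $\Delta'\ge\Delta/\min(b,1-b)$. Any finite set of crossings of $T_\kappa$ occurs, after a linear change of variable, for a population with $n+2$ types, common rate $\kappa\Delta'$ and the given $b$.*

*Proof.* For (i), substitute $u=\Delta s$. The masses are $c_j/\Delta$, the thresholds are $p_j/\Delta$, the rate is $\kappa\Delta$, and $b=-t_+/\Delta$.

For (ii), add a step of size $\Delta'(1-b)-t_->0$ at $-R$ and a step of size $\Delta'b+t_+>0$ at $R$, leaving $T$ unchanged on $(-R,R)$. The new map has total step size $\Delta'$ and translation $-\Delta'b$ at the far right. Its smoothing converges pointwise to $T_\kappa$ as $R\to\infty$. Take $R$ large and rescale as in (i). ∎

**The lower bound in Theorem 3.2.** Fix an integer $N\ge1$. Starting from $p_0=0$, define
$$d_j=p_j+2,\qquad p_{j+1}=p_j+(N+2)d_j\qquad(0\le j<m).$$
Let $T$ have steps at $p_0,\dots,p_{m-1}$. Let it translate by $p_m$ to the left of $0$, and by $-d_j$ on the piece immediately to the right of $p_j$. These translations decrease from a positive to a negative value, so $T$ is a step map.

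With $\delta=1/(2N+4)$, put, for $0\le j<m$ and $0\le n\le N$,
$$D_j=[p_j-\delta,\ p_j+\delta],\qquad U_{j,n}=[nd_j-(n+1)\delta,\ p_j+nd_j+(n+1)\delta].$$
Call $D_j,U_{j,1},\dots,U_{j,N}$ *group $j$*. The intervals of all the groups are pairwise disjoint. For $n\ge1$, the interval $U_{j,n}$ lies in $(p_j,\ p_{j+1}-2d_j+1)$. The following crossings hold under $T$.

- For $n\ge1$, $U_{j,n}$ crosses $U_{j,n-1}$. In particular, $U_{j,1}$ crosses $D_j$ and every interval of the lower groups, since these lie in $U_{j,0}$.
- For $j\ge1$, the endpoints of $D_j$ go to $p_j-d_{j-1}-\delta$ and $\delta-2$. So $D_j$ crosses every interval of the lower groups.
- The endpoints of $D_0$ go to $p_m-\delta$ and $\delta-2$. So $D_0$ crosses every interval of every group.

By (10), the same crossings hold under $T_\kappa$ for large $\kappa$.

In the resulting graph, a first-return loop at $D_0$ passes through the groups in decreasing order. In group $j$ it visits $U_{j,n},\dots,U_{j,1}$ for some $0\le n\le N$, and then, if $j\ge1$, it may visit $D_j$. These choices are independent. So the generating function of first-return loops, counted by length, is
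$$z(1+z)^{m-1}(1+z+\dots+z^N)^m.$$
The spectral radius of the graph is $1/z_N$, where $z_N$ is the positive point at which this function equals $1$.

As $N\to\infty$, the points $z_N$ tend to the root of $z(1+z)^{m-1}=(1-z)^m$ in $(0,1)$. By (2), this root is $1/\lambda_m$. Lemma S4 and (T2) now give both lower bounds of Theorem 3.2. ∎

*Proof of Corollary 3.3.* For $m\ge3$, the supremum lies between $\lambda_{m-2}$ and $\lambda_m+1$. Equation (2) can be written as
$$m\log\frac{\lambda_m+1}{\lambda_m-1}=\log(\lambda_m+1).$$
Hence $\lambda_m\to\infty$ and $\lambda_m\log\lambda_m\sim2m$, so $\lambda_m\sim2m/\log m$. ∎

**The lower bounds in Theorems 3.1 and 3.5.** We make Example 1 precise. Fix integers $r,k\ge1$, and put
$$\ell_i=16(16k)^{i-1},\qquad L=\ell_{r+1}.$$
Let $T$ translate by $t_-=(2r+1)L+8$ at the far left, and give it the following $r(k+1)$ steps.

- One step of size $c_0=2(r+1)L+16$ at $0$.
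- For $1\le i\le r$ and $1\le j\le k$, a step of size $\ell_i$ at $q_{ij}=iL+j\ell_i$. For fixed $i$, these steps form *row $i$*.
- For $1\le i<r$, a step of size $(\ell_{i+1}-\ell_i)/2-k\ell_i>0$ at $iL+L/2$.

By induction, the translation immediately to the left of $q_{ij}$ is $-L-(j-\frac12)\ell_i$. The last translation is $t_+=-L-(k+\frac12)\ell_r\in(-2L,0)$. Thus
$$\Delta\le(2r+4)L\le(1536k)^r. \tag{11}$$
Since $L\ge256$ and $2r+4\le L$, we also have $\Delta e^{-L/4}<1$.

Consider the pairwise disjoint intervals
$$J_0=[-1,1],\qquad J_{ij}=[q_{ij}-\ell_i/4,\ q_{ij}+\ell_i/4]\subset[iL,\ iL+\ell_{i+1}/8].$$
The map $T$ sends the endpoints of $J_{ij}$ to $(i-1)L\pm\ell_i/4$. Every step outside row $i$ is at distance at least $L/4$ from these endpoints. So for $\kappa=1$ the error (10) at either endpoint is at most
$$\frac{2\ell_ie^{-\ell_i/4}}{1-e^{-\ell_i}}+\Delta e^{-L/4}<\frac{\ell_i}{16}+1\le\frac{\ell_i}8.$$
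Under $T_1$, therefore, $J_{ij}$ crosses the interval with centre $(i-1)L$ and radius $\ell_i/8$. That interval contains all the $J_{i-1,j'}$ if $i\ge2$, and it contains $J_0$ if $i=1$.

For $|u|\le1$, the value $T_1(u)$ differs by less than $1$ from
$$u-L-8+c_0\sigma(u)=u+rL+c_0\big(\sigma(u)-\tfrac12\big).$$
We have $\sigma(-1)-\frac12=\frac12-\sigma(1)>\frac15$ and $c_0\ge4L$. Hence $J_0$ crosses $[rL,\ rL+L/8]$, and with it every $J_{rj}$.

The resulting graph has $k^r$ first-return loops at $J_0$, all of length $r+1$. Its spectral radius is $k^{r/(r+1)}$.

Now let $b,m,A,r$ be given. Put $b_*=\min(b,1-b)$ and
$$x=\min\left(\frac m{4r},\ \frac{(b_*A)^{1/r}}{1536}\right)\ \ge\ \frac{b_*}{1536\,r}\min(m,A^{1/r}).$$
Suppose that $x\ge1$, and take $k=\lfloor x\rfloor\ge x/2$. By (11), Lemma S4(ii) applies with $\kappa=1$ and $\Delta'=A$. It gives a population with common rate $A$ and $r(k+1)+2\le4rk\le m$ types. By (T2), its entropy is at least $\frac r{r+1}\log(x/2)$, and so
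$$h\ge\frac{\log\min(m^r,A)}{r+1}-\log\frac{3072\,r}{b_*}. \tag{12}$$
If $x<1$, the right-hand side of (12) is negative, and a single type with rate $A$ satisfies it.

Taking $r=1$ and $m\ge A$ in (12) proves the lower bound in Theorem 3.1.

For Theorem 3.5, note that $m\ge2$ implies $m^r\ge A$ for $r\ge\lceil\log_2A\rceil$. The maximum defining $S(m,A)$ is therefore attained at some $r\le\lceil\log_2A\rceil$. For this $r$, inequality (12) gives $h\ge S(m,A)-C_b\log\log A$. ∎
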